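# LOCAL MINIMA IN THE LEAST ABSOLUTE DEVIATIONS PROBLEM FOR THE MICHAELIS–MENTEN FUNCTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In this paper, we count the strict local minimizers in the weighted least absolute deviations problem for the Michaelis–Menten function. For data with $d\ge2$ different substrate concentrations, all but at most $\lfloor (d-1)/2\rfloor$ of them give a curve through two data points with different concentrations, and this bound is sharp. Over all data sets of size $m$ and all positive weights, the largest number of strict local minimizers is $m^2/2+O(m)$. With equal weights, the largest number is still of order $m^2$. Three numerical examples illustrate the results.

## 1. INTRODUCTION

In the Michaelis–Menten model of an enzymatic reaction, the reaction velocity depends on the substrate concentration $S$ according to

$$V(S)=\frac{aS}{b+S},\qquad (a,b)\in\mathcal P=\{(a,b):a,b>0\},\tag{1.1}$$

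where $a=V_{\max}$ is the maximum velocity and $b=K_M$ is the Michaelis constant.

The parameters are estimated from data $(w_i,S_i,V_i)$, $i=1,\dots,m$, consisting of positive weights, concentrations and velocities. We denote the different values among the $S_i$ by $s_1<\dots<s_d$, and we always assume that $d\ge2$. The residuals are

$$r_i(a,b)=\frac{aS_i}{b+S_i}-V_i .$$

The *least squares principle* minimizes $\sum_i w_ir_i^2$. Existence of the estimator was studied in [7], and its possible nonuniqueness in [11]. Here the number of local minima is easy to bound. Eliminating $a$ leaves a function $\mathrm{const}-P(b)^2/Q(b)$, where $P$ and $Q$ are polynomials of degrees $d-1$ and $2d-2$, positive for $b>0$. Since $2P'Q-PQ'$ has degree at most $3d-5$, there are at most $3d-5$ strict local minimizers (cf. [3]).

The *least absolute deviations principle* (see [2, 6]) minimizes

$$F(a,b)=\sum_{i=1}^m w_i\,|r_i(a,b)|\tag{1.2}$$

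on $\mathcal P$. A global minimizer of $F$ is called a *least absolute deviations estimator*. Sabo [10] gave necessary and sufficient conditions for its existence. For data such that

$$S_i<S_j\ \Longrightarrow\ V_i<V_j\ \text{ and }\ V_i/S_i>V_j/S_j,\tag{1.3}$$

and whose concentrations are pairwise different, his results include the following:

(I) *A least absolute deviations estimator exists.*

(II) *Each of the least absolute deviations problems obtained by the Lineweaver–Burk, Hanes and Eadie–Hofstee linearizations has a positive solution whose curve passes through two data points.*

The linearized problems are convex, whereas $F$ is not. This suggests the following question. *How many local minimizers can $F$ have, and how many of them can fail to have the two-point property in* (II)?

We call a local minimizer *elemental* if its curve (1.1) passes through two data points with different concentrations, and *exceptional* otherwise. Elemental minimizers are intersections of the lines $a=V_i+bV_i/S_i$ in the direct linear plot of Eisenthal and Cornish-Bowden [4]. We prove three statements.

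(A) *There are at most $\lfloor (d-1)/2\rfloor$ exceptional strict local minimizers, whatever the number of replicates. For any $m\ge3$ pairwise different concentrations and suitable weights and velocities satisfying* (1.3), *this number is attained by global minimizers.*

(B) *For $m\ge4$, the largest number $N(m)$ of strict local minimizers, over all weighted data of size $m$, satisfies*

$$\binom{m-2}{2}\le N(m)\le\binom m2+\Big\lfloor\frac{m-1}2\Big\rfloor.\tag{1.4}$$

*The lower bound holds already for suitably weighted data that satisfy* (1.3) *and lie arbitrarily close to a Michaelis–Menten curve.*

(C) *For $m\ge14$ there are data with equal weights, not required to satisfy* (1.3), *with at least $7\lfloor m/14\rfloor^2$ strict local minimizers.*

Thus almost every intersection point in the direct linear plot can be a strict local minimizer of $F$, while the least squares count is at most linear. We do not determine the linear term of $N(m)$, the best constant for equal weights, or the largest number of global minimizers.

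It is well known that a nonlinear $l_1$ fit may interpolate fewer points than it has parameters (see [6, 12]). We know of no earlier bound on the number of such minimizers for the model (1.1), and of no superlinear lower bound for $N(m)$. Local minima of the least median of squares criterion in linear regression were counted in [8].

Two of our ideas have precedents. The proof of the upper bound in (A) uses non-crossing arcs on which a real rational function has constant argument, in the spirit of the nets of Eremenko and Gabrielov [5]. The constructions for (B) and (C) use a thin bundle of lightly weighted lines that is crossed many times. This device underlies Eppstein's zonotopes with quadratically large planar sections (see [1, 9]). There it produces many vertices of a convex polygon, and the additional task here is to make the crossings into local minimizers.

Section 2 introduces multiplier functions and their properties. Section 3 contains the proofs of (A), (B) and (C), and Section 4 contains numerical examples.

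## 2. MULTIPLIER FUNCTIONS

To a vector $\theta\in[-1,1]^m$ we associate the rational function

$$R(z)=\sum_{i=1}^m\frac{\theta_iw_iS_i}{z+S_i}=\sum_{k=1}^d\frac{c_k}{z+s_k},\qquad c_k=s_k\sum_{i:\,S_i=s_k}\theta_iw_i .\tag{2.1}$$

At every point of $\mathcal P$ we have

$$F(a,b)=aR(b)-\sum_{i=1}^m\theta_iw_iV_i+\sum_{i=1}^m w_i\big(|r_i(a,b)|-\theta_ir_i(a,b)\big),\tag{2.2}$$

and the terms of the last sum are nonnegative. If $\theta_i=\operatorname{sign}r_i(a,b)$ whenever $r_i(a,b)\ne0$, we call $R$ a *multiplier function at $(a,b)$*. In that case the last sum vanishes at $(a,b)$.

The first two lemmas are forms of the usual optimality conditions in $l_1$ approximation.

**Lemma 2.1.** *Let $(a,b)$ be an exceptional local minimizer of $F$. Then there is a multiplier function $R$ at $(a,b)$ such that $R(b)=0$ and $R\ge0$ in a real neighborhood of $b$. If the minimizer is strict, or if the $S_i$ are pairwise different, then $R\not\equiv0$.*

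*Proof.* The function $F(\cdot,b)$ is convex. Its subdifferential at $a$ consists of the values $R(b)$ of the multiplier functions at $(a,b)$, so one of them has $R(b)=0$.

All vanishing residuals belong to a single concentration $s$. If there are none, put $s=s_1$. Let $a(z)=a(z+s)/(b+s)$. For real $z$ near $b$, the vanishing residuals remain zero at $(a(z),z)$, and the others keep their signs. By (2.2),

$$F(a(z),z)-F(a,b)=a(z)R(z).$$

Hence $R\ge0$ near $b$, and $R\not\equiv0$ if the minimizer is strict. If the $S_i$ are pairwise different, then some $\theta_i$ equals $\pm1$, and $R$ has a pole at $-S_i$. $\square$

**Lemma 2.2.** *Suppose that exactly two residuals $r_k,r_l$ vanish at $(a,b)$, and that $S_k\neq S_l$. If some multiplier function at $(a,b)$ satisfies*

$$R(b)=R'(b)=0,\qquad |\theta_k|<1,\quad|\theta_l|<1,\tag{2.3}$$

*then $(a,b)$ is a strict local minimizer of $F$. After a sufficiently small perturbation of the data, the same hypotheses hold at a nearby point.*

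*Proof.* By (2.2),

$$F(a',b')-F(a,b)\ge a'R(b')+\sum_{i\in\{k,l\}}w_i(1-|\theta_i|)\,|r_i(a',b')|.$$

Since $S_k\ne S_l$, the map $(r_k,r_l)$ has a nonsingular Jacobian. Near $(a,b)$, the sum is therefore at least a positive multiple of the distance to $(a,b)$, while $a'R(b')=O(|b'-b|^2)$. This proves the first assertion.

Under a small perturbation, the common zero of $r_k$ and $r_l$ moves continuously, and the other residuals keep their signs. The equations in (2.3) form a nonsingular linear system for $\theta_k,\theta_l$, whose solution also moves continuously. $\square$

The next lemma compares multiplier functions at different points.

**Lemma 2.3.** *Let $R$ and $\tilde R$, with coefficients $c_k$ and $\tilde c_k$, be multiplier functions at $(a,b)$ and $(\tilde a,\tilde b)$, where $b<\tilde b$. Then there is $\tau\in\{s_1,\dots,s_d\}$ such that*

$$(\tilde c_k-c_k)(s_k-\tau)\ge0,\qquad k=1,\dots,d.$$

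*Proof.* The ratio of the two curves, $\tilde a(b+S)/\big(a(\tilde b+S)\big)$, is strictly increasing in $S$. Let $\tau$ be the smallest $s_k$ at which it is at least $1$, and let $\tau=s_d$ if there is no such $s_k$. If $S_i>\tau$, then $r_i(\tilde a,\tilde b)>r_i(a,b)$, so $\tilde\theta_i\ge\theta_i$. If $S_i<\tau$, both inequalities are reversed. $\square$

We now regard (2.1) as a function on the upper half-plane $\mathbb C_+$. For real $\tau$,

$$\operatorname{Im}R(z)=-\operatorname{Im}z\sum_{k=1}^d\frac{c_k}{|z+s_k|^2},\qquad \operatorname{Im}\big[(z+\tau)R(z)\big]=\operatorname{Im}z\sum_{k=1}^d\frac{c_k(s_k-\tau)}{|z+s_k|^2}.\tag{2.4}$$

By an *arc* we mean a Jordan arc whose endpoints are real and whose other points lie in $\mathbb C_+$. Two arcs are *disjoint* if they do not meet in $\mathbb C_+$. We shall use the following consequence of the Jordan curve theorem.

(J) *Let $\Gamma$ and $\tilde\Gamma$ be disjoint arcs, from $b>0$ to $-s_k$ and from $\tilde b>0$ to $-s_l$, respectively. Suppose that either $b<\tilde b$, or $b=\tilde b$ and the arcs leave $b$ at angles $\varphi$ and $\tilde\varphi$ to the positive real direction, where $0<\tilde\varphi<\varphi<\pi$. Then $k\le l$.*

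Indeed, in both cases $\tilde\Gamma$ starts outside the Jordan curve $\Gamma\cup[-s_k,b]$. It stays outside, so it cannot end in the open interval $(-s_k,b)$.

**Lemma 2.4.** *Let $R\not\equiv0$ be of the form* (2.1). *Suppose that $R(b)=0$ and that $R\ge0$ in a real neighborhood of $b>0$. Let $\tau^-,\tau^+>0$. Then there are indices $\beta\le\kappa\le\alpha$ such that*

$$c_\beta(s_\beta-\tau^-)<0,\qquad c_\kappa<0,\qquad c_\alpha(s_\alpha-\tau^+)>0,\tag{2.5}$$

*and arcs $\Gamma^-$ from $b$ to $-s_\beta$ and $\Gamma^+$ from $b$ to $-s_\alpha$ such that*

$$\operatorname{Im}\big[(z+\tau^-)R(z)\big]<0\ \text{ on }\Gamma^-\cap\mathbb C_+,\qquad \operatorname{Im}\big[(z+\tau^+)R(z)\big]>0\ \text{ on }\Gamma^+\cap\mathbb C_+.\tag{2.6}$$

*Proof.* The zero of $R$ at $b$ has even order $\nu\ge2$ and a positive leading Taylor coefficient. Let $(Q,\omega)$ be one of the three pairs

$$\big((z+\tau^-)R,\ 7\pi/4\big),\qquad \big(R,\ \pi/2\big),\qquad\big((z+\tau^+)R,\ \pi/4\big).$$

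Near $b$ we can write $Q=\chi^\nu$, where $\chi$ is conformal, $\chi(b)=0$ and $\chi'(b)>0$. For small $t\ge0$, the path $\gamma(t)=\chi^{-1}(t^{1/\nu}e^{\mathrm i\omega/\nu})$ satisfies

$$Q(\gamma(t))=te^{\mathrm i\omega}\tag{2.7}$$

and leaves $b$ at the angle $\omega/\nu\in(0,\pi)$.

A nonconstant rational function is a branched covering of the Riemann sphere. Hence $\gamma$ extends to a continuous solution of (2.7) on $[0,\infty]$, where at a critical point of $Q$ we continue along any branch. By (2.7), $\gamma$ is injective. On the extended real line $Q$ takes only real or infinite values, so $\gamma(t)\in\mathbb C_+$ for $0<t<\infty$. The endpoint $\gamma(\infty)$ is a pole of $Q$. Since $Q$ is finite at infinity, this pole is one of the points $-s_k$.

The three pairs thus give arcs $\Gamma^-,\Gamma^0,\Gamma^+$, whose endpoints we denote by $-s_\beta,-s_\kappa,-s_\alpha$. Formula (2.7) gives (2.6), and also $\operatorname{Im}R>0$ on $\Gamma^0\cap\mathbb C_+$. Near a pole of $Q$, the corresponding term in (2.4) dominates the others. This gives (2.5).

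On $\Gamma^0\cap\mathbb C_+$ we have $R=\mathrm it$ with $t>0$, so $\operatorname{Re}[(z+\tau^\pm)R]=-t\operatorname{Im}z<0$. On $\Gamma^\pm\cap\mathbb C_+$ the same real part is positive. Hence $\Gamma^0$ is disjoint from both $\Gamma^-$ and $\Gamma^+$, and (J) yields $\beta\le\kappa\le\alpha$. $\square$

## 3. THE NUMBER OF LOCAL MINIMIZERS

We first bound the number of exceptional minimizers (Theorem 3.1) and show that the bound is sharp (Proposition 3.2). We then construct data with many elemental minimizers, with general weights (Theorem 3.4) and with equal weights (Theorem 3.5).

**Theorem 3.1.** *Let $(w_i,S_i,V_i)$, $i=1,\dots,m$, be positive data with $d\ge2$ different concentrations. Then $F$ has at most $\lfloor(d-1)/2\rfloor$ exceptional strict local minimizers. If the $S_i$ are pairwise different, the same bound holds for the number of different values of $b$ among all exceptional local minimizers, strict or not.*

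*Proof.* Since $F$ is convex in $a$, different strict local minimizers have different values of $b$. In both cases we may therefore consider exceptional minimizers $(a_j,b_j)$ with $b_1<\dots<b_q$, $q\ge1$, and we must show that $2q\le d-1$. Let

$$R_j(z)=\sum_{k=1}^d\frac{c_{j,k}}{z+s_k}\not\equiv0$$

be the multiplier functions given by Lemma 2.1. For $1\le j<q$, Lemma 2.3 gives $\tau_j\in\{s_1,\dots,s_d\}$ such that

$$c_{j+1,k}(s_k-\tau_j)\ge c_{j,k}(s_k-\tau_j),\qquad k=1,\dots,d.\tag{3.1}$$

Put $\tau_0=s_d$ and $\tau_q=s_1$. Apply Lemma 2.4 to $R_j$ at $b_j$, with $\tau^-=\tau_{j-1}$ and $\tau^+=\tau_j$. We obtain indices $\beta_j\le\kappa_j\le\alpha_j$ and arcs $\Gamma_j^\pm$.

Let $1\le j<q$. By (2.4) and (3.1),

$$\operatorname{Im}\big[(z+\tau_j)R_{j+1}(z)\big]\ge\operatorname{Im}\big[(z+\tau_j)R_j(z)\big],\qquad z\in\mathbb C_+.$$

The left side is negative on $\Gamma_{j+1}^-$ and the right side is positive on $\Gamma_j^+$. These arcs are therefore disjoint, and (J) gives $\alpha_j\le\beta_{j+1}$. If the two indices were equal, (2.5) would contradict (3.1) at that index. Consequently,

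$$\kappa_j\le\alpha_j<\beta_{j+1}\le\kappa_{j+1}.$$

Suppose that $\kappa_{j+1}=\kappa_j+1$. Then $\alpha_j=\kappa_j$ and $\beta_{j+1}=\kappa_{j+1}$. Both $c_{j,\kappa_j}$ and $c_{j+1,\kappa_{j+1}}$ are negative, so (2.5) gives

$$s_{\kappa_j}<\tau_j<s_{\kappa_j+1}.$$

This is impossible, because $\tau_j$ is one of the $s_k$. Hence $\kappa_{j+1}\ge\kappa_j+2$.

Finally, since $\tau_0=s_d$, (2.5) gives $c_{1,\beta_1}>0$. Thus $\beta_1\neq\kappa_1$, and $\kappa_1\ge2$. In the same way, $\tau_q=s_1$ gives $c_{q,\alpha_q}>0$ and $\kappa_q\le d-1$. Therefore $2q\le\kappa_q\le d-1$. $\square$

At most one curve (1.1) passes through two given points with different concentrations. This gives the upper bound in (1.4).

**Corollary 3.1.1.** *The function $F$ has at most $\binom m2+\lfloor(d-1)/2\rfloor$ strict local minimizers.*

The bound in Theorem 3.1 cannot be lowered by imposing (1.3) or by counting only global minimizers.

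**Proposition 3.2.** *Let $m\ge3$, $0<S_1<\dots<S_m$, $(a_0,b_0)\in\mathcal P$ and $\eta>0$. There are positive weights and velocities satisfying* (1.3) *and $|r_i(a_0,b_0)|\le\eta$ for all $i$, for which there are exactly $q=\lfloor(m-1)/2\rfloor$ least absolute deviations estimators. Each of their curves passes through exactly one data point.*

*Proof.* Put

$$V_1=\frac{a_0S_1}{b_0+S_1},\qquad V_i=\frac{a_0S_i}{b_0+S_i}+(-1)^i\eta\quad(i\ge2).$$

After decreasing $\eta$, these velocities are positive and satisfy (1.3). Choose different $b_1,\dots,b_q>0$ and put $a_j=V_1(b_j+S_1)/S_1$, so that $r_1(a_j,b_j)=0$. We take the $b_j$ so close to $b_0$ that $\operatorname{sign}r_i(a_j,b_j)=(-1)^{i-1}$ for all $i\ge2$ and all $j$. Since $2q<m$, we can write

$$R(z):=\frac{\prod_{j=1}^q(z-b_j)^2}{\prod_{i=1}^m(z+S_i)}=\sum_{i=1}^m\frac{c_i}{z+S_i},\qquad \operatorname{sign}c_i=(-1)^{i-1}.$$

Put $w_1=2c_1/S_1$ and $\theta_1=1/2$. For $i\ge2$, put $w_i=|c_i|/S_i$ and $\theta_i=(-1)^{i-1}$. Then $R$ is the function (2.1), and (2.2) gives $F\ge-\sum_i\theta_iw_iV_i$ on $\mathcal P$. Equality requires $R(b)=0$ and $r_1(a,b)=0$, so it holds exactly at the points $(a_j,b_j)$. $\square$

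For the lower bound in (1.4) we use the lines $y=\mu_ix+\mu_i^3$, where

$$\mu_i=(-1/4)^i,\qquad i=1,2,\dots$$

The next lemma is a limiting form of condition (2.3). Its essential feature is that the same constant $4/15$ works at every intersection of these lines.

**Lemma 3.3.** *Let $1\le k<l\le n$, and let $(x,y)$ be the intersection of the $k$-th and $l$-th lines. For $i\in\{1,\dots,n\}\setminus\{k,l\}$, the number $\Delta_i=y-\mu_ix-\mu_i^3$ is nonzero. For these $i$, put $\phi_i=1$ if $\mu_i\Delta_i>0$ and $\phi_i=0$ otherwise. Then the system*

$$\sum_{i=1}^n\phi_i\mu_i=0,\qquad\sum_{i=1}^n\phi_i\mu_i^2=-\frac4{15}\,x\tag{3.2}$$

*has a unique solution $(\phi_k,\phi_l)$, and $0<\phi_k,\phi_l<1$.*

*Proof.* We have $x=-(\mu_k^2+\mu_k\mu_l+\mu_l^2)$, $y=-\mu_k\mu_l(\mu_k+\mu_l)$ and

$$\Delta_i=-(\mu_i-\mu_k)(\mu_i-\mu_l)(\mu_i+\mu_k+\mu_l).$$

In each factor, the term with the smallest index determines the sign. Hence $\Delta_i\ne0$. Moreover, $\phi_i=0$ for $i<k$ and $\phi_i=1$ for $k<i<l$. For $i>l$, we have $\phi_i=1$ exactly when $i-l$ is odd.

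The determinant of (3.2) is $\mu_k\mu_l(\mu_l-\mu_k)\ne0$. Put $\zeta=\mu_l/\mu_k\in[-\frac14,\frac1{16}]$. Subtracting $\mu_k$ times the first equation from the second and dividing by $\mu_k^2$, we obtain

$$\sum_{h=1}^{n-k}\phi_{k+h}\,\mu_h(\mu_h-1)=\frac4{15}(1+\zeta+\zeta^2).$$

The terms with $h<l-k$ add up to $\frac4{15}+\frac45\zeta-\frac{16}{15}\zeta^2$. The term with $h=l-k$ is $\phi_l\zeta(\zeta-1)$. The remaining terms add up to $\zeta T$, where

$$T=\sum_{\substack{1\le h\le n-l\\ h\text{ odd}}}\big(4^{-h}+\zeta\,16^{-h}\big),\qquad 0\le T\le\frac4{15}+\frac1{255}.$$

Therefore $(1-\zeta)\phi_l=\frac8{15}-\frac43\zeta+T$. It follows that

$$(1-\zeta)\Big(\phi_l-\frac13\Big)\ge\frac15-\zeta>0,\qquad(1-\zeta)(1-\phi_l)\ge\frac15+\frac\zeta3-\frac1{255}>0,$$

so $\frac13<\phi_l<1$. In particular, $\phi_{k+1}>\frac13$, whether or not $l=k+1$. The first equation in (3.2) reads

$$\phi_k=\frac{\phi_{k+1}}4-\frac{\phi_{k+2}}{16}+\frac{\phi_{k+3}}{64}-\cdots,$$

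and hence $0<\frac1{12}-\frac1{15}<\phi_k<\frac4{15}$. $\square$

**Theorem 3.4.** *Let $m\ge4$ and $\eta>0$. There are positive data $(w_i,S_i,V_i)$, $i=1,\dots,m$, with pairwise different $S_i\in[\frac12,2]$, which satisfy* (1.3) *and $|r_i(1,1)|\le\eta$ for all $i$, and which have the following property. For every $1\le k<l\le m-2$, the curve* (1.1) *through the $k$-th and $l$-th data points contains no other data point, and its parameters form a strict local minimizer of $F$.*

*Proof.* Put $n=m-2$ and

$$S_i=\frac{1-\mu_i}{1+\mu_i}\quad(i\le n),\qquad S_{m-1}=\frac12,\qquad S_m=2.$$

Then $S_1=\frac53$, and $S_i\in[\frac{15}{17},\frac53]$ for $i\le n$. For $\varepsilon\ge0$, let

$$H_\varepsilon(z)=\frac{g_1}{z+S_1}-\frac{g_{m-1}}{z+S_{m-1}}-\frac{g_m}{z+S_m}$$

be determined by the conditions

$$H_\varepsilon(1)=\varepsilon\sum_{i=1}^n\mu_i,\qquad H_\varepsilon'(1)=-\frac\varepsilon2\sum_{i=1}^n\mu_i(1+\mu_i),\qquad H_\varepsilon''(1)=-\frac2{15}.\tag{3.3}$$

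Over the common denominator, the numerator of such a function is an arbitrary polynomial of degree at most two. Thus (3.3) determines $g_1,g_{m-1},g_m$ uniquely, as affine functions of $\varepsilon$. The residues of

$$H_0(z)=-\frac45\cdot\frac{(z-1)^2}{(z+\frac12)(z+\frac53)(z+2)}$$

show that all three are positive for small $\varepsilon$.

For small $\varepsilon>0$, define the velocities and weights by

$$\begin{aligned}
V_1&=\frac{S_1}{1+S_1}(1+\varepsilon\mu_1^3), & w_1S_1&=g_1+\varepsilon|\mu_1|(1+S_1),\\
V_i&=\frac{S_i}{1+S_i}(1+\varepsilon\mu_i^3), & w_iS_i&=\varepsilon|\mu_i|(1+S_i) &&(2\le i\le n),\\
V_i&=\frac{S_i}{1+S_i}+\sqrt\varepsilon, & w_iS_i&=g_i &&(i=m-1,m).
\end{aligned}$$

The concentrations do not depend on $\varepsilon$, and $V_i\to S_i/(1+S_i)$ as $\varepsilon\to0$. Hence (1.3) and $|r_i(1,1)|\le\eta$ hold for small $\varepsilon$.

Introduce coordinates by $a=1+\varepsilon(x+y)$, $b=1+2\varepsilon x$. For $i\le n$ we have $b+S_i=(1+S_i)\big(1+\varepsilon(1+\mu_i)x\big)$. It follows that $r_i(a,b)$ is a positive multiple of

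$$y-\mu_ix-\mu_i^3-\varepsilon\mu_i^3(1+\mu_i)x.$$

Fix $k<l\le n$, and let $(a,b)$ be the common zero of $r_k$ and $r_l$. As $\varepsilon\to0$, its new coordinates tend to the point $(x,y)$ of Lemma 3.3. In particular, $(a,b)\in\mathcal P$ for small $\varepsilon$. At this point, $\operatorname{sign}r_i=\operatorname{sign}\Delta_i$ for the other indices $i\le n$, while $r_{m-1}$ and $r_m$ equal $-\sqrt\varepsilon+O(\varepsilon)<0$.

Take $\phi_i$, $i\ne k,l$, from Lemma 3.3, regard $\phi_k,\phi_l$ as unknowns, and put

$$R(z)=H_\varepsilon(z)+\varepsilon\sum_{i=1}^n(2\phi_i-1)\mu_i\,\frac{1+S_i}{z+S_i}.$$

This is the function (2.1) with $\theta_{m-1}=\theta_m=-1$ and

$$\theta_1=\frac{g_1+\varepsilon(2\phi_1-1)\mu_1(1+S_1)}{g_1+\varepsilon|\mu_1|(1+S_1)},\qquad\theta_i=(2\phi_i-1)\operatorname{sign}\mu_i\quad(2\le i\le n).$$

If $k>1$, then $\phi_1=0$ and $\theta_1=1=\operatorname{sign}\Delta_1$. Thus, whenever $0<\phi_k,\phi_l<1$, the function $R$ is a multiplier function at $(a,b)$ with $|\theta_k|,|\theta_l|<1$.

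By (3.3) and Taylor's formula,

$$\frac{R(b)}\varepsilon\longrightarrow2\sum_{i=1}^n\phi_i\mu_i,\qquad\frac{R'(b)}\varepsilon\longrightarrow-\frac4{15}\,x-\sum_{i=1}^n\phi_i\mu_i(1+\mu_i)$$

as $\varepsilon\to0$, coefficientwise as affine functions of $(\phi_k,\phi_l)$. The limiting homogeneous equations, obtained by setting both limits equal to zero, are equivalent to the nonsingular system (3.2). By Lemma 3.3, for small $\varepsilon$ the equations $R(b)=R'(b)=0$ have a solution with $0<\phi_k,\phi_l<1$. Lemma 2.2 shows that $(a,b)$ is a strict local minimizer. There are finitely many pairs $(k,l)$, so one $\varepsilon$ serves for all of them. $\square$

Corollary 3.1.1 and Theorem 3.4 together give statement (B).

**Corollary 3.4.1.** *The inequalities* (1.4) *hold for every $m\ge4$. In particular, $N(m)=m^2/2+O(m)$.*

The weights in Theorem 3.4 are very unequal. The next theorem shows that quadratic growth also occurs with equal weights. Its proof uses widely spread concentrations and does not impose (1.3).

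**Theorem 3.5.** *For every $m\ge14$ there are positive data $(1,S_i,V_i)$, $i=1,\dots,m$, with pairwise different concentrations, for which $F$ has at least $7\lfloor m/14\rfloor^2$ strict local minimizers.*

*Proof.* Put $n=\lfloor m/14\rfloor$ and $p=m-7n\ge7n$. For $1\le j\le n$, $1\le l\le p$ and small $\delta>0$, let

$$A_j=2j-n-1,\qquad B_l=2l-p-1,\qquad X_j=\frac{j+\delta^2}{j+\delta},\qquad Y_l=1+\delta^3B_l .$$

Both $(X_j)$ and $(Y_l)$ are strictly increasing. The points $(S_i,V_i)$ form three groups:

(i) the $n$ points $(\delta,\ \delta X_j)$;

(ii) the $p$ points $(\delta^2,\ \delta^2Y_l)$;

(iii) the $6n$ points $\big(t_\nu+e_\nu,\ \frac{t_\nu}{2+2t_\nu}\big)$ and $(t_\nu,\ n+1)$, where $\nu=1,\dots,3n$.

We choose $t_\nu>0$ and $e_\nu$ so that the function

$$H(z)=(z+\delta)\sum_{\nu=1}^{3n}\Big(\frac{t_\nu+e_\nu}{z+t_\nu+e_\nu}-\frac{t_\nu}{z+t_\nu}\Big)$$

satisfies

$$H(j)=-\delta A_j,\qquad H'(j)=0,\qquad H''(j)=-\delta/j^4,\qquad j=1,\dots,n.\tag{3.4}$$

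To see that this is possible, note that (3.4) holds at $\delta=0$, $e=0$, where $\partial H/\partial e_\nu=z^2/(z+t_\nu)^2$. For $h=0,1,2$ and $1\le j\le n$, the rational function

$$t\mapsto\frac{\partial^h}{\partial z^h}\frac{z^2}{(z+t)^2}\bigg|_{z=j}$$

has a single pole, at $-j$, of order exactly $h+2$. These $3n$ functions are therefore linearly independent. We fix $t_1,\dots,t_{3n}>0$ at which their matrix of values is nonsingular. The implicit function theorem then solves (3.4) with $e_\nu=O(\delta)$. In particular, $H'''=O(\delta)$ uniformly on $[\frac12,n+1]$.

Fix $j$ and $l$. The curve through the $j$-th point of (i) and the $l$-th point of (ii) is given by $a=X_j(b+\delta)=Y_l(b+\delta^2)$. Hence

$$\frac1{b+\delta^2}=\frac1{j+\delta^2}+\frac{\delta^2B_l}{(1-\delta)X_j},$$

so that $b=j-j^2B_l\delta^2+O(\delta^3)$ and $a\to j$ as $\delta\to0$. By (3.4),

$$H(b)=-\delta A_j+O(\delta^5),\qquad H'(b)=\frac{\delta^3B_l}{j^2}+O(\delta^4).\tag{3.5}$$

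At $(a,b)$, the other residuals in groups (i) and (ii) are nonzero, and their signs add up to $A_j$ and $B_l$, respectively. Since $\frac t{1+t}\le\frac{jt}{j+t}<n$, the first point of each pair in (iii) has a positive residual for small $\delta$, and the second has a negative one.

Let $\theta'$ and $\theta''$ be the multipliers of the two interpolated points. The function (2.1) then satisfies

$$(z+\delta)R(z)=H(z)+\delta(A_j+\theta')+\delta^2(B_l+\theta'')\frac{z+\delta}{z+\delta^2}.$$

The equations $R(b)=R'(b)=0$ are equivalent to

$$B_l+\theta''=\frac{(b+\delta^2)^2H'(b)}{\delta^3(1-\delta)},\qquad A_j+\theta'=-\frac{H(b)}\delta-\delta(B_l+\theta'')\frac{b+\delta}{b+\delta^2}.$$

By (3.5), both $\theta'$ and $\theta''$ tend to zero with $\delta$. For small $\delta$, Lemma 2.2 therefore applies at $np\ge7n^2$ different points. By its last assertion, we can perturb the concentrations to make them pairwise different and keep all these minimizers. $\square$

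## 4. NUMERICAL EXAMPLES

All values in the following three examples are exact. The first shows that the two-point property in (II) can fail for $F$, even with equal weights and under (1.3).

**Example 1.** Let $w=(1,1,1)$, $S=(1,2,10)$ and $V=(19,31,50)$. For $\theta=(1,-1,\frac15)$ we have

$$R(z)=\frac{(z-2)^2}{(z+1)(z+2)(z+10)}.$$

By (2.2), $F\ge2$, with equality only at $(a,b)=(60,2)$. The residuals of this unique estimator are $(1,-1,0)$. A search restricted to curves through two data points misses it and gives the value $119/59$.

In the second example, the data satisfy (1.3) and every pair of data points gives a strict local minimizer.

**Example 2.** Let $w=(4,8,5)$, $S=(1,2,3)$ and $V=(10,12,15)$. The multipliers in Table 1 satisfy (2.3).

| Interpolated points | $(a,b)$ | $\theta$ | $F(a,b)$ |
|---|---|---|---|
| 1, 2 | $(15,\ 1/2)$ | $(-135/196,\ 375/392,\ -1)$ | $75/7$ |
| 1, 3 | $(20,\ 1)$ | $(-8/9,\ 1,\ -128/135)$ | $32/3$ |
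| 2, 3 | $(30,\ 3)$ | $(-1,\ 25/32,\ -3/5)$ | $10$ |

TABLE 1. Three strict local minimizers for three data points

The last example attains the bound of Theorem 3.1 for $d=5$, with well separated estimators.

**Example 3.** Consider the data

| $w_i$ | 15 | 120 | 400 | 375 | 147 |
|---|---|---|---|---|---|
| $S_i$ | 1 | 2 | 3 | 4 | 5 |
| $V_i$ | 160 | 270 | 300 | 340 | 330 |

For $\theta=(1,-1,\frac56,-1,1)$ we have

$$R(z)=\frac{10(z-1)^2(z-2)^2}{(z+1)(z+2)(z+3)(z+4)(z+5)}.$$

By (2.2), $F\ge8990$, with equality exactly at $(400,1)$ and $(500,2)$. Both curves pass through the third data point only, and their Michaelis constants differ by a factor of two.
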